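\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\sqn}[1]{\left\lVert #1\right\rVert^2}
\newcommand{\ev}[1]{\left\langle #1\right\rangle}
\newcommand{\xavg}{x^{\mathrm{avg}}}
\newcommand{\tf}{\tilde f}
\newcommand{\avein}{\frac1n\sum_{i=1}^n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{\textbf{One Chord per Round: A Simple Proof of the\\
Convergence Theorem for FLIX}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the FLIX formulation of personalized federated learning, each client deploys
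a mixture of a shared model and its own local minimizer. The main theorem of
Gasanov, Khaled, Horv\'ath and Richt\'arik bounds the error after one round of
weighted averaging and $K$ rounds of distributed gradient descent. Their proof
treats the two phases separately and quotes the convergence theorem for gradient
descent. We give a self-contained proof that treats all $K+1$ rounds alike. Each
round moves to the center of a parabola lying above the objective, and strong
convexity along one chord shows that any such move contracts. No gradient norm
is estimated. The argument proves the full theorem with one extra contraction
factor. As a supplement, we determine the exact worst-case constant.
\end{abstract}

\section{INTRODUCTION}

Clients in federated learning want models that suit their own data, and want to
obtain them in few rounds of communication. The FLIX formulation of
\citet{gasanov} ties these two goals together. Client $i$ has a loss $f_i$,
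computes a minimizer $x_i$ of it without communicating, and chooses a
personalization parameter $\alpha_i$. The $n$ clients then solve
\begin{equation}\label{eq:flix}\tag{FLIX}
  \min_{x\in\R^d}\Big[\tf(x)\eqdef\avein f_i(T_i(x))\Big],
  \qquad T_i(x)\eqdef\alpha_i x+(1-\alpha_i)x_i .
\end{equation}

The main guarantee for this problem is Theorem~2 of \citet{gasanov}. For smooth
and strongly convex losses, gradient descent started from a weighted average of
the $x_i$ converges linearly, with a prefactor that is quadratic in the
$\alpha_i$. Their proof bounds the error of the average by a one-shot averaging
theorem and passes this bound to the textbook theorem on gradient descent. The
usual proof of the latter goes through the gradient norm: a step gains much if
the gradient is large, and the gradient is large if the error is large. This
leads us to ask:
\begin{quote}
\em Can a single inequality between function values account for both the
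averaging round and the gradient rounds?
\end{quote}

\subsection{Key properties of the proof}

It can. Let $g$ be $\mu$-strongly convex with minimum value $g_*$, and let
$L\ge\mu$. We show in Lemma~\ref{lem:chord} that
\begin{equation}\label{eq:key}
  g(x)\le c+\frac L2\sqn{x-y}\ \text{ for all } x
  \qquad\Longrightarrow\qquad
  g(y)-g_*\le\Big(1-\frac\mu L\Big)(c-g_*).
\end{equation}
The resulting proof has the following properties.
\begin{itemize}
\item \textbf{One argument for every round.} The parabola in~\eqref{eq:key} need
not touch $g$. It can therefore be centered at the weighted average as well as
at the result of a gradient step. The theorem is $K+1$ applications
of~\eqref{eq:key}.
\item \textbf{Fewer ingredients.} Implication~\eqref{eq:key} is the definition
of strong convexity on one chord through $y$, chosen so that the quadratic terms
cancel. It replaces both the sufficient decrease estimate and the
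Polyak--\L{}ojasiewicz (PL) inequality. We quote no convergence theorem and no
lemma of \citet{gasanov}.
\item \textbf{A stronger conclusion.} Under the original hypotheses, the
contraction factor appears to the power $K+1$ instead of $K$, once for each
round of communication.
\end{itemize}

\subsection{Related work}

\citet{gasanov} take the linear rate of gradient descent from
\citet{nesterov18}. The simplest complete earlier proof of their theorem that we
know fills in this step with the argument of \citet{polyak}, as presented by
\citet{karimi}. We compare with that proof in Appendix~\ref{app:discussion}.
\citet{yi} obtain accelerated rates for~\eqref{eq:flix}, but with a different
algorithm.

Viewing an iteration as the minimization of an upper bound is the classical
majorization--minimization principle; see \citet{mairal}, whose incremental
scheme also averages upper bounds built at different points. Arguments along a
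chord ending at the minimizer appear there and in \citet{nesterov13}. Their
chord starts at the old iterate, whereas ours passes through the new one.

The result closest to~\eqref{eq:key} is inequality~(1) of \citet{cortild}. It is
the case of the parabola tangent to $g$ at the previous iterate, under the
weaker PL hypothesis. They too test the upper bound at a point uphill from the
new iterate. They reach that point by following a normalized gradient flow and
optimizing the length of the path. For strongly convex functions, the tangent
case also follows from the PL inequality and Lemma~3.1 of \citet{zhang}, which
rests on an interpolation inequality. We therefore claim no new estimate for a
gradient step. Our contribution is the proof by one chord, and its use with a
non-tangent parabola to cover the averaging round.

The sharp factor $(1-\mu/L)^2$ for a gradient step is due to \citet{taylor}, and
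simpler proofs were given by \citet{uschmajew} and \citet{thomsen}. It appears
only in our supplementary Theorem~\ref{thm:sharp}.

\section{THE PARABOLA FORMULATION}\label{sec:formulation}

Throughout, each $f_i:\R^d\to\R$ is $L_i$-smooth with $L_i>0$, and $x_i$
minimizes $f_i$. The parameters $\alpha_i\ge0$ are arbitrary, except that they
are not all zero (otherwise $\tf$ is constant). Write
$\tf_*\eqdef\inf\tf$ and $\alpha_{\max}\eqdef\max_i\alpha_i$. Following
\citet{gasanov}, put
\begin{gather*}
  \hat L\eqdef\avein L_i,\qquad
  L_\alpha\eqdef\avein\alpha_i^2L_i,\qquad
  w_i\eqdef\frac{\alpha_i^2L_i}{nL_\alpha},\qquad
  \xavg\eqdef\sum_{i=1}^n w_ix_i,\\
  V\eqdef\sum_{i=1}^n w_i\sqn{x_i-\xavg},\qquad
  D\eqdef\max_{i,j}\sqn{x_i-x_j}.
\end{gather*}
The weights $w_i$ sum to one. The method under study is
\begin{equation}\label{eq:dgd}\tag{DGD}
  x^0=\xavg,\qquad
  x^{k+1}=x^k-\frac1{nL_\alpha}\sum_{i=1}^n\alpha_i\nabla f_i(T_i(x^k)).
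\end{equation}

We call $x\mapsto c+\frac{L_\alpha}2\sqn{x-y}$ the parabola with \emph{center}
$y$ and \emph{height} $c$. Every iterate of~\eqref{eq:dgd} is the center of a
parabola above $\tf$, as we now explain. This needs no convexity. All proofs are
in the appendix.

\subsection{Motivation 1: from averaging to a parabola}

Smoothness lets each client bound its loss by a quadratic, expanded at any point
it likes. Before any communication, the natural point is $x_i$. The mean of
these bounds is centered at $\xavg$. This is the computation behind the weights
chosen by \citet{gasanov}, except that we keep the whole parabola and not only
its lowest value.

\begin{proposition}\label{prop:avg}
For every $x\in\R^d$,
\[ \tf(x)\le\tf_*+\frac{L_\alpha V}2+\frac{L_\alpha}2\sqn{x-\xavg}. \]
\end{proposition}

\subsection{Motivation 2: from a gradient step to a parabola}

Once the clients share a model $x^k$, they can all expand at $x^k$. The mean of
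their bounds is now centered at $x^{k+1}$. We only need to know that its height
is at most $\tf(x^k)$.

\begin{proposition}\label{prop:step}
For every $k\ge0$ and $x\in\R^d$,
\[ \tf(x)\le\tf(x^k)+\frac{L_\alpha}2\sqn{x-x^{k+1}}. \]
\end{proposition}

\section{THEORY AND ALGORITHMS}\label{sec:theory}

We begin with the lemma that drives the proof. It involves neither an algorithm
nor a derivative.

\begin{lemma}\label{lem:chord}
Let $0<\mu\le L$, and let $g:\R^d\to\R$ be $\mu$-strongly convex with infimum
$g_*$. If $g(x)\le c+\frac L2\sqn{x-y}$ for every $x\in\R^d$, then
\[ g(y)-g_*\le\Big(1-\frac\mu L\Big)(c-g_*). \]
\end{lemma}

Without strong convexity we can still evaluate a parabola at its center. For
Proposition~\ref{prop:avg}, this gives the one-shot averaging theorem
\citep[Theorem~1]{gasanov}.

\begin{theorem}\label{thm:oneshot}
We have $\tf(\xavg)-\tf_*\le L_\alpha V/2\le\alpha_{\max}^2\hat LD/2$. In
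particular, $\xavg$ solves~\eqref{eq:flix} to accuracy $\epsilon$ whenever
$\alpha_{\max}^2\hat LD\le2\epsilon$.
\end{theorem}

\subsection{Distributed gradient descent}

We now state the main theorem. Parts i) and ii) are Theorem~2 of
\citet{gasanov}.

\begin{theorem}\label{thm:main}
Let each $f_i$ be $L_i$-smooth and $\mu_i$-strongly convex, and put
$\mu_\alpha\eqdef\avein\alpha_i^2\mu_i$ and $\hat\mu\eqdef\avein\mu_i$. For
every $K\ge0$, the iterates of~\eqref{eq:dgd} satisfy
\begin{equation}\label{eq:main}
  \tf(x^K)-\tf_*\le
  \Big(1-\frac{\mu_\alpha}{L_\alpha}\Big)^{K+1}\frac{L_\alpha V}2 .
\end{equation}
Consequently:
\begin{itemize}
\item[i)] for any choice of the $\alpha_i$,
\[ \tf(x^K)-\tf_*\le\Big(1-\frac{\mu_\alpha}{L_\alpha}\Big)^{K}
   \frac{\alpha_{\max}^2\hat LD}2; \]
\item[ii)] when $\alpha_1=\dots=\alpha_n=\beta$,
\[ \tf(x^K)-\tf_*\le\Big(1-\frac{\hat\mu}{\hat L}\Big)^{K}
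   \frac{\beta^2\hat LV}2 . \]
\end{itemize}
\end{theorem}

Computing $x^K$ takes $R=K+1$ rounds of communication. For equal parameters, a
budget of $R\ge1$ rounds thus gives accuracy $\epsilon$ as soon as
$\beta^2\hat LV(1-\hat\mu/\hat L)^R\le2\epsilon$. This is one round fewer than
ii) requires for the same bound.

\subsection{The exact worst case}

The proof of Theorem~\ref{thm:main} uses the distance from a parabola down to
the objective. Polyak's argument uses the distance from $\tf(x^k)$ down to the
bottom of the tangent parabola. The two gains multiply, as in \citet{cortild},
and together with the gain in the averaging round they give the exact constant.
This result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:sharp}
  \tf(x^K)-\tf_*\le
  \Big(1-\frac{\mu_\alpha}{L_\alpha}\Big)^{2K+1}\frac{L_\alpha V}2 .
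\end{equation}
For each $K\ge0$ and each value of $\mu_\alpha/L_\alpha$ in $(0,1)$, no smaller
coefficient of $L_\alpha V/2$ is valid, even for two clients with equal
parameters.
\end{theorem}

\clearpage
\appendix
\part*{APPENDIX}

\section{BASIC FACTS AND NOTATION}\label{app:facts}

The map $T_i$ is affine, fixes $x_i$, and satisfies
$T_i(x)-T_i(y)=\alpha_i(x-y)$.

Smoothness of $f_i$ means that $\nabla f_i$ is $L_i$-Lipschitz. Integrating
$\nabla f_i$ from $T_i(y)$ to $T_i(x)$ gives the usual bound
\begin{equation}\label{eq:smooth}
  f_i(T_i(x))\le f_i(T_i(y))+\ev{\alpha_i\nabla f_i(T_i(y)),x-y}
  +\frac{\alpha_i^2L_i}2\sqn{x-y}.
\end{equation}

A function $g$ is $\mu$-strongly convex, where $\mu>0$, if for all $u,z\in\R^d$
and $t\in[0,1]$,
\begin{equation}\label{eq:sc}
  g\big((1-t)u+tz\big)\le(1-t)g(u)+tg(z)-\frac\mu2\,t(1-t)\sqn{u-z}.
\end{equation}
\citet{gasanov} use the equivalent tangent form of this definition. To
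get~\eqref{eq:sc} from it, expand $g(u)$ and $g(z)$ at $(1-t)u+tz$ and add with
weights $1-t$ and $t$.

If each $f_i$ is $\mu_i$-strongly convex, write~\eqref{eq:sc} for $f_i$ at
$T_i(u)$ and $T_i(z)$ and average over $i$. The result says that $\tf$ is
$\mu_\alpha$-strongly convex. Also $\mu_\alpha\le L_\alpha$, since
$\mu_i\le L_i$.

Finally, expanding the squares around $\xavg$ gives the variance identity
\begin{equation}\label{eq:var}
  \sum_{i=1}^n w_i\sqn{x-x_i}=V+\sqn{x-\xavg}.
\end{equation}
At $x=x_1$ it shows that $V\le D$. As $L_\alpha\le\alpha_{\max}^2\hat L$, we have
\begin{equation}\label{eq:const}
  L_\alpha V\le\alpha_{\max}^2\hat LD .
\end{equation}

\section{PROOFS FOR SECTIONS~\ref{sec:formulation} AND~\ref{sec:theory}}

\subsection{The two parabolas}

\begin{restated}{Proposition~\ref{prop:avg}}
For every $x$, we have
$\tf(x)\le\tf_*+\frac{L_\alpha V}2+\frac{L_\alpha}2\sqn{x-\xavg}$.
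\end{restated}
\begin{proof}
Take $y=x_i$ in~\eqref{eq:smooth}, so that the gradient term vanishes, and
average over $i$:
\[ \tf(x)\le\avein f_i(x_i)+\frac{L_\alpha}2\sum_{i=1}^n w_i\sqn{x-x_i}. \]
The first term is at most $\tf_*$ because each $x_i$ minimizes $f_i$.
Apply~\eqref{eq:var} to the second.
\end{proof}

Setting $x=\xavg$ and using~\eqref{eq:const} proves Theorem~\ref{thm:oneshot}.

\begin{restated}{Proposition~\ref{prop:step}}
For every $k$ and $x$, we have
$\tf(x)\le\tf(x^k)+\frac{L_\alpha}2\sqn{x-x^{k+1}}$.
\end{restated}
\begin{proof}
Take $y=x^k$ in~\eqref{eq:smooth}, average over $i$, and use~\eqref{eq:dgd}:
\[ \tf(x)\le\tf(x^k)+L_\alpha\ev{x^k-x^{k+1},x-x^k}
   +\frac{L_\alpha}2\sqn{x-x^k}. \]
Adding $\frac{L_\alpha}2\sqn{x^k-x^{k+1}}\ge0$ on the right completes the square.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chord}}

\begin{restated}{Lemma~\ref{lem:chord}}
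If $g$ is $\mu$-strongly convex, $L\ge\mu$, and $g(x)\le c+\frac L2\sqn{x-y}$
for every $x$, then $g(y)-g_*\le(1-\mu/L)(c-g_*)$.
\end{restated}
\begin{proof}
The hypothesis persists when $L$ increases, so by continuity we may assume that
$t\eqdef\mu/L<1$. Given any $z$, extend the segment from $z$ to $y$ to the point
$u$ with $y=(1-t)u+tz$. Then $u-y=t(u-z)$, so~\eqref{eq:sc} and the hypothesis
at $x=u$ give
\begin{align*}
  g(y)&\le(1-t)\Big(c+\frac{Lt^2}2\sqn{u-z}\Big)+tg(z)
        -\frac\mu2\,t(1-t)\sqn{u-z}\\
      &=(1-t)c+tg(z),
\end{align*}
because $Lt=\mu$. Take the infimum over $z$ and subtract $g_*$.
\end{proof}

\subsection{Distributed gradient descent}

\begin{restated}{Theorem~\ref{thm:main}}
If each $f_i$ is $\mu_i$-strongly convex and $\rho\eqdef1-\mu_\alpha/L_\alpha$,
then $\tf(x^K)-\tf_*\le\rho^{K+1}L_\alpha V/2$ for all $K\ge0$, and parts i) and
ii) hold.
\end{restated}
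\begin{proof}
Apply Lemma~\ref{lem:chord} to $\tf$ with the parabolas of
Propositions~\ref{prop:avg} and~\ref{prop:step}. This gives, respectively,
\[ \tf(x^0)-\tf_*\le\rho\,\frac{L_\alpha V}2
   \qquad\text{and}\qquad
   \tf(x^{k+1})-\tf_*\le\rho\,\big(\tf(x^k)-\tf_*\big), \]
and hence~\eqref{eq:main}. Since $0\le\rho\le1$, we may drop one factor $\rho$.
Part i) then follows from~\eqref{eq:const}, and part ii) from
$L_\alpha=\beta^2\hat L$ and $\mu_\alpha=\beta^2\hat\mu$.
\end{proof}

This completes the proof of the main theorem.

\section{THE EXACT WORST CASE}\label{app:sharp}

\begin{restated}{Theorem~\ref{thm:sharp}}
In the setting of Theorem~\ref{thm:main},
$\tf(x^K)-\tf_*\le\rho^{2K+1}L_\alpha V/2$. The coefficient $\rho^{2K+1}$ is best
possible for each $K\ge0$ and $\rho\in(0,1)$.
\end{restated}
\begin{proof}
The term added in the proof of Proposition~\ref{prop:step} equals
$\|\nabla\tf(x^k)\|^2/(2L_\alpha)$. That proposition therefore holds with the
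smaller height
\[ c_k\eqdef\tf(x^k)-\frac{\|\nabla\tf(x^k)\|^2}{2L_\alpha}. \]
The tangent form of strong convexity gives the PL inequality: for every $z$,
\[ \tf(z)\ge\tf(x^k)+\ev{\nabla\tf(x^k),z-x^k}+\frac{\mu_\alpha}2\sqn{z-x^k}
   \ge\tf(x^k)-\frac{\|\nabla\tf(x^k)\|^2}{2\mu_\alpha}. \]
Hence $c_k-\tf_*\le\rho(\tf(x^k)-\tf_*)$. By Lemma~\ref{lem:chord}, each gradient
round contracts the error by $\rho^2$. Together with~\eqref{eq:main} for $K=0$,
this proves~\eqref{eq:sharp}.

For sharpness, put $q=1-\rho$ and choose $w\in(0,q)$. Let $n=2$, $d=1$,
$\alpha_1=\alpha_2=\beta>0$, and
\[ f_1(x)=w(x-1)^2,\qquad f_2(x)=(q-w)x^2 . \]
The hypotheses hold with $\mu_1=L_1=2w$, $\mu_2=2(q-w)$ and $L_2=2(1-w)$. Then
\[ L_\alpha=\beta^2,\quad \mu_\alpha=\beta^2q,\quad \xavg=w,\quad V=w(1-w),\quad
   \tf(x)-\tf_*=\frac{\beta^2q}2\Big(x-\frac wq\Big)^2. \]
We have $x^0-w/q=-\rho w/q$, and each step multiplies $x^k-w/q$ by $\rho$.
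Therefore
\[ \frac{\tf(x^K)-\tf_*}{L_\alpha V/2}
   =\rho^{2K+2}\,\frac{w}{q(1-w)}\ \longrightarrow\ \rho^{2K+1}
   \qquad\text{as } w\uparrow q . \]
To make each $L_i$ the least smoothness constant of $f_i$, introduce a second
coordinate $s$ and add $L_is^2/2$ to $f_i$. The iterates stay at $s=0$, and the
computation is unchanged.
\end{proof}

\section{DISCUSSION OF THE ORIGINAL STATEMENT AND PROOF}\label{app:discussion}

\textbf{The statement.} We follow the proofs of \citet{gasanov} on two points.
First, their Theorem~2 does not name a stepsize, and its proof uses
$1/L_\alpha$, as in~\eqref{eq:dgd}. Second, their main text defines $D$ without
the square, while their appendix includes it. The square is necessary. Replacing
$(x-1)^2$ by $(x-r)^2$ in the example of Appendix~\ref{app:sharp} multiplies the
error by $r^2$ but the distance $|x_1-x_2|$ only by $r$, so the unsquared bound
fails for large $r$.

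\medskip\noindent
\textbf{The proof.} Written out in full with Polyak's argument, the earlier proof
is also elementary. It shares with ours the smoothness bound~\eqref{eq:smooth},
the strong convexity of $\tf$, and the comparison of
constants~\eqref{eq:const}. It then needs three separate estimates, each obtained
by minimizing a different quadratic:
\[ \tf(x^0)-\tf_*\le\frac{L_\alpha V}2,\qquad
   \tf(x^k)-\tf(x^{k+1})\ge\frac{\|\nabla\tf(x^k)\|^2}{2L_\alpha},\qquad
   \frac{\|\nabla\tf(x^k)\|^2}{2\mu_\alpha}\ge\tf(x^k)-\tf_* . \]
Our proof of Theorem~\ref{thm:main} reads off the centers of the averaged
smoothness bounds and applies the same chord inequality to each. It does not
track the decrease in a step, and it never forms a quadratic lower model. The
extra factor in~\eqref{eq:main} is gained before the first gradient step, where
a convergence theorem for gradient descent gives no information.

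\end{document}
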